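\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[height=7.8in,width=5.8in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cl}{\mathcal{C}}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}

\title{An Abel--Ruffini Theorem for Guessing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mendes and Morrison studied two zero-sum games in which $n$ players guess a uniformly distributed
number. In one the closest guess wins, and in the other the closest guess that is not too high wins.
Both can be solved by formulas when $n\le 3$. We prove that when $n\ge4$, no symmetric equilibrium of
either game has a closed form on any interval where it increases, even if formulas may contain
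integrals, algebraic functions, and inverse functions. For the second game with $n\ge3$ we show more:
the equilibrium can be built from solutions of linear differential equations of order $n-2$, and for
$n\ge 4$ no smaller order will do.
\end{abstract}

\section{Introduction and Background.}

Two friends each put a dollar on the table and guess the price of a toaster. Whoever comes closest
without going over takes the money, and if both go over, they take their dollars back. The right way
to play fits on a napkin. A third friend joins them, and then a fourth. Is there still a formula?

Mendes and Morrison \cite{MM} consider two such games. A number $r$ is uniform on $[0,1]$, and $n$
players each pay one unit and simultaneously name a point of $[0,1]$. In ``The Price Is Right'' the pot
goes to the largest guess below $r$, and it is divided equally among all players if every guess is too
high. In ``The Closest Wins'' it goes to the guess nearest $r$. Tied winners share equally.

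Throughout, $m=n-1$ is the number of opponents. Let $W(x)$ be the expected fraction of the pot earned
by the guess $x$ when the opponents independently use the cumulative distribution function $F$. As in
the introduction of \cite{MM}, we call $F$ \emph{optimal} if its use by everyone is a Nash equilibrium.
This means that $W\le 1/n$ everywhere, and then $W=1/n$ almost everywhere with respect to $F$.

For The Price Is Right, Mendes and Morrison find an algebraic formula when $n=2$ and a power series when
$n=3$. The Closest Wins is Hotelling's location game. Two players should guess $1/2$, and three should
guess uniformly on $[1/4,3/4]$, a result of Shaked \cite{Sh}. An optimal strategy exists for every $n$
\cite{DM,OP}. A power series for $n=4$ appears in \cite{MM}, and for $n\ge4$ Ewerhart \cite{Ew}
characterizes the optimal strategy symmetric about $1/2$ by a boundary value problem and studies it
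numerically.

We ask whether these series and numerical solutions are hiding formulas. One of them is: the three player
Price Is Right strategy has an elementary inverse (Theorem \ref{three}). With four or more players,
however, neither game has an optimal strategy in closed form (Theorems \ref{pirmain} and \ref{cwmain}).
In The Price Is Right, each player after the third requires a function that cannot be assembled from
the strategies for all the smaller games. The nearest impossibility result we know is that of Orzech and
Rinard \cite{OR}, who construct finite games whose equilibrium probabilities are not expressible by
radicals.

Section \ref{pir} treats The Price Is Right, section \ref{closest} treats The Closest Wins, and section
\ref{num} compares our equations with the numbers in \cite{MM}. In the rest of this section we say what
counts as a formula and prove the test that we apply to both games.

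\begin{definition}
For $k\ge1$, let $\Cl_k$ be the smallest family of holomorphic functions, each defined on a connected open
subset of $\C$, that contains the constants and is closed under restriction and under
\begin{enumerate}
\item[(a)] sums, products, derivatives, and antiderivatives;
\item[(b)] solving a nonzero polynomial equation with coefficients in the family;
\item[(c)] solving a nonzero homogeneous linear differential equation of order at most $k$ with
coefficients in the family;
\item[(d)] composition, and inversion of one-to-one functions.
\end{enumerate}
The members of $\Cl_1$ are said to have a \emph{closed form}.
\end{definition}

This is a generous notion. Locally, $\Cl_1$ contains the elementary functions, the error function,
elliptic functions, and Lambert's function, while $\Cl_2$ also contains the Bessel and Gauss hypergeometric
functions.

Our tool is differential Galois theory. Let $V$ be the space of solutions, on a disc free of singular
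points, of a Fuchsian linear equation over $\C(z)$. Let $G\subset GL(V)$ be the Zariski closure of the
monodromy group, and call a subspace or linear functional \emph{invariant} if $G$ preserves it. By
Schlesinger's theorem, $G$ is the Galois group of the differential field $E$ generated by $V$ over $\C(z)$.
Its Lie algebra $\Lie G$ consists of the $\C(z)$-linear derivations of $E$ that commute with $d/dz$
\cite[Theorem 5.8 and Proposition 1.27]{PS}.

Without operation (d), the next theorem is a standard kind of obstruction; see \cite{Si,NP,FJN}. We need
inverse functions, so we include a proof. The treatment of implicitly defined solutions goes back to Ritt
\cite{Ri}, and the use of derivations and differentials follows Ax \cite{Ax}.

\begin{theorem}
\label{test}
Suppose that at each finite singular point the exponents are algebraic integers, at most one of which
is not in $\mathbb{Z}$. Then $G$ is connected. Suppose also that some restriction of $f\in V$ lies in
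$\Cl_k$, and let $U$ be the span of $Gf$. Then every simple subalgebra $\mathfrak{s}\subset\Lie G$ with
$\dim\mathfrak{s}>k^2$ annihilates $U$. In particular, if $k=1$ and $f\ne0$, then $V$ contains an
invariant line.
\end{theorem}

\begin{proof}
The monodromy around a finite singular point has eigenvalues $1,\dots,1,\lambda$, where $\lambda$ either
equals $1$ or is not a root of unity. Its semisimple and unipotent parts therefore generate connected
algebraic groups. These groups generate $G$, so $G$ is connected.

A \emph{field over} a domain $\Delta$ will mean a differential field $(K,\partial)$ that extends the field of
meromorphic functions on $\Delta$ and has constants $\C$. Let $\mathfrak{d}$ be the complex Lie algebra of
$\C$-linear derivations $X$ of $K$ with $[X,\partial]=0$ and $Xz=0$. Call a subalgebra \emph{deep} if it ends
a finite chain $\mathfrak{d}=\mathfrak{d}_0\supset\mathfrak{d}_1\supset\cdots$ in which each term is the kernel
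of a representation of the preceding term of dimension at most $k$. Finite intersections of deep
subalgebras are deep, and so are their preimages under homomorphisms.

We claim that if $f\in\Cl_k$ has domain $\Delta$, then in every field over $\Delta$ some deep subalgebra
annihilates $f$. This property holds for constants and passes to restrictions, sums, products, and
derivatives. It survives (b), since a derivation that vanishes on a subfield vanishes on everything
algebraic over it. If a deep subalgebra annihilates $f'$, then $X\mapsto Xf\in\C$ is a one dimensional
representation of it, and the kernel annihilates $f$. If a deep subalgebra annihilates the coefficients
of an equation as in (c), then it acts on the solutions in $K$. These form a space of dimension at most
$k$, and again we take the kernel.

For (d), suppose that $h$ has the property, and let $g$ be a nonconstant holomorphic map from $\Delta$ into
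the domain of $h$. Composition with $g$ makes $K$, with the derivation $\delta=\partial/g'$, a field over the
domain of $h$. For $X\in\mathfrak{d}$ put $\widetilde X=X-(Xg)\delta$. Then $\widetilde Xg=0$, and
$[\widetilde X,\delta]=0$ because $[X,\delta]=-\delta(Xg)\,\delta$. Also $[\widetilde X,\widetilde Y]$
annihilates $g$ and differs from $[X,Y]$ by a multiple of $\delta$, so $X\mapsto\widetilde X$ is a
homomorphism. Hence $\widetilde X(h\circ g)=0$ for all $X$ in a deep subalgebra; that is,
\[
X(h\circ g)=(h'\circ g)\,Xg .
\]
If $g$ has the property, then so does $h\circ g$. If $g=h^{-1}$, then the left side is $Xz=0$, so $g$ has the
property. This proves the claim.

Now let $f\in V$ be as in the theorem, and shrink the disc $\Delta$ so that $f\in\Cl_k$ there. By repeatedly
adjoining Picard--Vessiot extensions, choose a field $K$ over $\Delta$ on which every nonzero operator in
$K[\partial]$ is surjective. Left ideals of $K[\partial]$ are principal, so $K$ is an injective
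$K[\partial]$-module by Baer's criterion. The K\"ahler differentials $\Omega_{K/\C}$ form a $K[\partial]$-module
under $\partial(a\,db)=a'\,db+a\,d(b')$, with $K\otimes_E\Omega_{E/\C}$ as a submodule. Each $X\in\Lie G$ defines
a module homomorphism $db\mapsto Xb$ from this submodule to $K$. It extends to $\Omega_{K/\C}$, and so $X$
extends to a member of $\mathfrak{d}$.

The extensions of members of $\mathfrak{s}$ thus form a subalgebra $\mathfrak{h}\subset\mathfrak{d}$ that maps onto
$\mathfrak{s}$. Take a chain whose last term annihilates $f$. If $\mathfrak{h}\cap\mathfrak{d}_i$ maps onto
$\mathfrak{s}$, then the image of $\mathfrak{h}\cap\mathfrak{d}_{i+1}$ is an ideal of codimension at most $k^2$, which
must be $\mathfrak{s}$. By induction $\mathfrak{s}f=0$. The same holds for every conjugate of $\mathfrak{s}$ under
$G$, so $\mathfrak{s}U=0$.

When $k=1$ this applies to all simple subalgebras. By Levi's theorem $\Lie G$ then acts on $U$ through a
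solvable algebra. Lie's theorem gives a line preserved by $\Lie G$, and hence by the connected group $G$.
\end{proof}

\section{The Price Is Right.}
\label{pir}

For three players the differential equation for $F$ in \cite{MM} is nonlinear. For every $n$ the problem
becomes linear when written in terms of
\[
y(z)=1-F^{-1}(1-z),\qquad 0\le z\le 1 .
\]
The endpoint $u$ below is the one found in \cite[Theorem 2.2]{MM}.

\begin{theorem}
\label{exist}
For $n\ge2$ there is exactly one optimal strategy $F_n$. It is continuous, its support is $[0,u]$ with
$u=1-m/n^2$, and $y$ satisfies
\begin{equation}
\label{deriv}
(n-z^m)y'(z)=nm\left((1-z)^{m-1}y(0)+\int_0^z(1-z+w)^{m-1}y'(w)\,dw\right).
\end{equation}
\end{theorem}

\begin{proof}
Let $F$ be optimal. It has no atom at $x<1$, because a guess just above $x$ would win outright what $x$ has
to share, at an arbitrarily small cost. The guess $1$ earns only refunds, so it earns $1/n$ only if everyone
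always guesses $1$, and then $0$ is better. Thus $F$ is continuous and
\[
W(x)=\int_x^1\bigl(1-F(r)+F(x)\bigr)^m\,dr+\frac1n\int_0^x\bigl(1-F(r)\bigr)^m\,dr .
\]
So $W$ is continuous, equals $1/n$ on the support, and strictly decreases on any interval where $F$ is
constant. No such interval can end at a point of the support, so the support is an interval $[0,u]$.

Each opponent guesses $1-y(w)$ with $w$ uniform on $[0,1]$. Consider the guess $x=1-y(z)$. Its chance of
winning is $y(z)-y(w)$, where $w$ is the largest opposing parameter below $z$, or $y(z)$ if there is none.
This $w$ has density $m(1-z+w)^{m-1}$. The chance of a refund is the smallest of all the guesses. Therefore
\[
nW(x)-1=(n-z^m)y(z)-nm\int_0^z(1-z+w)^{m-1}y(w)\,dw-m\int_z^1w^{m-1}y(w)\,dw .
\]
This vanishes identically if and only if
\begin{equation}
\label{volterra}
(n-z^m)y(z)=c+m\int_0^z\bigl(n(1-z+w)^{m-1}-w^{m-1}\bigr)y(w)\,dw
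\end{equation}
with $c=m\int_0^1w^{m-1}y(w)\,dw$.

For each constant $c$, the Volterra equation \eqref{volterra} has exactly one continuous solution on
$[0,1]$. Integrating the equation over $[0,1]$ shows that the formula for $c$ then holds automatically.
Setting $z=0$ and $z=1$ gives $y(0)=c/n$ and $y(1)=nc/m$. So $y(1)=1$ forces $c=m/n$ and $y(0)=m/n^2$.
Differentiating \eqref{volterra} gives \eqref{deriv}, which shows that $y'(0)>0$ and that $y'$ has no first
zero. Hence this solution does define a strategy. It has $W=1/n$ on $[0,u]$ and $W<1/n$ beyond $u$.
\end{proof}

From now on $n\ge3$. For a vector $M=(M_0,\dots,M_{m-1})$ and a polynomial $g=\sum g_jw^j$ of degree less than
$m$, write $\langle g,M\rangle=\sum g_jM_j$. By \eqref{deriv}, the functions $M_0=y$ and
$M_j=\int_0^zw^jy'(w)\,dw$ for $j\ge1$ solve the system
\begin{equation}
\label{system}
M_j'=\frac{nm\,z^j}{n-z^m}\,\bigl\langle(1-z+w)^{m-1},M\bigr\rangle,\qquad 0\le j<m .
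\end{equation}
We write the system as $M'=A(z)M$, call this particular solution $M^*$, and let $V$ be the space of all
solutions on the disc $|z|<n^{1/m}$. For $M\in V$ we have
\begin{equation}
\label{rule}
\frac{d}{dz}\langle g(z,w),M\rangle=\langle\partial_zg,M\rangle+g(z,z)M_0' .
\end{equation}
So $Y=\langle(z-w)^{m-1},M\rangle/(m-1)!$ has derivatives $Y^{(m-1-j)}=\langle(z-w)^j,M\rangle/j!$, ending with
$Y^{(m-1)}=M_0$. The system is therefore equivalent to the Fuchsian equation
\begin{equation}
\label{scalar}
(n-z^m)Y^{(m)}=n!\sum_{i=0}^{m-1}\frac{(-1)^{m-1-i}}{i!}\,Y^{(i)} .
\end{equation}

\begin{theorem}
\label{three}
The optimal strategy for three players is given by
\[
F_3^{-1}(t)=\frac{t(5-t)}{6}+\frac{t(1+t)}{18}\left(\frac{\sqrt3+1-t}{\sqrt3-1+t}\right)^{\sqrt3},
\qquad 0\le t\le1 .
\]
\end{theorem}

\begin{proof}
Equation \eqref{scalar} reads $(3-z^2)Y''=6Y'-6Y$. Let $\Theta=\bigl((\sqrt3+z)/(\sqrt3-z)\bigr)^{\sqrt3}$, so
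that $\Theta'=6\Theta/(3-z^2)$. Substitution shows that
\[
Y_1=\tfrac13z^3+\tfrac32z^2+2z+\tfrac12\qquad\text{and}\qquad Y_2=\tfrac16(3-z^2)(3-2z)\Theta
\]
are solutions, with $Y_1'=(1+z)(2+z)$ and $Y_2'=(1-z)(2-z)\Theta$. The conditions $Y(0)=0$ and $Y'(0)=2/9$
give $Y=(3Y_1-Y_2)/18$. Finally, $F_3^{-1}(t)=1-Y'(1-t)$.
\end{proof}

To see why this cannot be repeated for larger $n$, we study the monodromy. The finite singular points are
the roots $\zeta$ of $z^m=n$. They are algebraic integers with $1<|\zeta|<2$, so none is rational. The exponents
of \eqref{scalar} at $\zeta$ are $0,\dots,m-2$ and $m-1-\zeta$, so Theorem \ref{test} applies.

The residue of $A$ at $\zeta$ has rank one and trace $-\zeta$. No two of its eigenvalues differ by a nonzero
integer, so near $\zeta$ there is a fundamental matrix $H(z)(z-\zeta)^{\operatorname{Res}A}$ with $H$
holomorphic and invertible. Fix loops around the points $\zeta$ that generate the fundamental group. The
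monodromy $T_\zeta$ multiplies a nonzero vector $e_\zeta$ by $e^{-2\pi i\zeta}$. It fixes a complementary
hyperplane, whose members continue holomorphically to $\zeta$. It follows that a single-valued solution of
the system, or of its dual, is entire. Having moderate growth at infinity, it is a polynomial.

The next theorem exhibits the only linear conservation law of the system.

\begin{theorem}
\label{hyper}
The vectors $e_\zeta$ span the invariant hyperplane $V_0=\{M\in V: M_0(1)=0\}$. No nonzero member of $V_0$ is
single-valued, and neither is $M^*$.
\end{theorem}

\begin{proof}
A linear functional on $V$ vanishes on every $e_\zeta$ exactly when it is invariant. An invariant functional
is a single-valued solution of the dual system. So it has the form $\langle\Lambda(z,w),M(z)\rangle$ for a
polynomial $\Lambda$ of degree less than $m$ in $w$. By \eqref{system} and \eqref{rule}, this expression is
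independent of $z$ for all $M\in V$ if and only if
\begin{equation}
\label{dual}
\partial_z\Lambda=-nm\,\varphi(z)(1-z+w)^{m-1},\qquad\text{where }\varphi(z)=\frac{\Lambda(z,z)}{n-z^m}.
\end{equation}
In that case $\varphi$ is a polynomial and
\[
(n-z^m)\varphi(z)=\Lambda(0,z)-nm\int_0^z\varphi(v)(1-v+z)^{m-1}\,dv .
\]
If $\varphi=0$, then $\Lambda=0$. If $\varphi$ has degree $j$, the coefficients of $z^{j+m}$ give
$(j+m)!/j!=n!$, so $j=1$. A space of polynomials whose nonzero members all have the same degree has
dimension at most one. Thus there is at most one invariant functional, up to scale.

There is one. Take
\begin{equation}
\label{Lambda}
\Lambda=1+w^n-\frac nm\,w^m-(1-z+w)^n-n\Bigl(z-\frac nm\Bigr)(1-z+w)^m .
\end{equation}
The coefficients of $w^n$ and $w^m$ vanish, and \eqref{dual} holds with $\varphi=n/m-z$. Since
$\Lambda(1,w)=1$, the functional is $M\mapsto M_0(1)$. This proves the first statement.

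Now suppose that $Y=\sum c_jz^j/j!$ is a nonzero polynomial solution of \eqref{scalar}. Then
\[
\sum_{i=0}^m\frac{(-1)^{m-i}}{i!}\,c_{j+i}=\frac1n\binom jm c_j\qquad\text{for all }j\ge0 .
\]
Taking $j=\deg Y$ shows that $m$ is even and $\deg Y=n$. Normalize $c_n=1$. The equations for $j=m$ and
$j=m-1$ give
\[
M_0=Y^{(m-1)}=\frac{z^2}{2}+\frac nm\,z+\frac nm-\frac12 .
\]
Hence $M_0(1)\ne0$, and $M_0(1)/M_0(0)=4n/(n+1)<4$. For $M^*$ this ratio is $n^2/m>4$.
\end{proof}

The main step is to show that an invariant subspace cannot be singular at some of the points $\zeta$ and
regular at the others. We do this by reducing modulo a prime that divides the number of players. The
argument is modeled on $p$-curvature \cite{Ka}, but it needs none of that theory.

\begin{theorem}
\label{allornone}
An invariant subspace $U\subset V$ either contains $V_0$ or consists of single-valued solutions.
\end{theorem}

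\begin{proof}
Let $q=\dim U>0$ and $S=\{\zeta: e_\zeta\in U\}$. If $\zeta\notin S$, then $T_\zeta$ is the identity on $U$. If
$\zeta\in S$, its determinant on $U$ is $e^{-2\pi i\zeta}$. By Theorem \ref{hyper}, it is enough to show that $S$
or its complement is empty.

Let $\mathbf v$ be the wedge product of a basis of $U$, multiplied by $\prod_{\zeta\in S}(z-\zeta)^\zeta$. It is
single-valued and has moderate growth, so its coordinates are rational functions. Put
$\varepsilon=n^{1/m}$ and substitute $z=\varepsilon s$. The singular points become the $m$th roots of unity $\omega$,
and we regard $S$ as a set of these. Then
\begin{equation}
\label{wedge}
\frac{d\mathbf v}{ds}=\varepsilon B\mathbf v,\qquad
B=A^{[q]}(\varepsilon s)+\sum_{\omega\in S}\frac{\omega}{s-\omega}\,I ,
\end{equation}
where $A^{[q]}$ is the matrix by which $A$ acts as a derivation on $\bigwedge^q\C^m$.

Let $p$ be a prime dividing $n$. Extend the $p$-adic absolute value to $\C$. Extend it further to $\C(s)$ by
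the Gauss norm, for which the norm of a polynomial is the largest norm of a coefficient. Write
$\|\cdot\|$ for the result, and use a bar for reduction modulo the elements of norm less than $1$. Every
rational function satisfies $\|f^{(j)}/j!\|\le\|f\|$, as one sees by expanding the numerator and
denominator of $f(s+h)$ in powers of $h$. So differentiation commutes with reduction, and
$\|f^{(p)}\|\le\|p\|\,\|f\|$. Also $\|p\|<\|\varepsilon\|<1$, because $p$ divides $n$ and $p^m>n$.

The entries of $A(\varepsilon s)$ have norm at most $1$. By \eqref{system}, row $j$ contains the factor
$\varepsilon^j$, so only row $0$ survives reduction. The reduced matrix is triangular, and its only nonzero
diagonal entry is the reduction of
\[
\frac{m}{1-s^m}=-\sum_{\omega^m=1}\frac{\omega}{s-\omega}.
\]
Consequently $\overline B$ is triangular, and each diagonal entry is the reduction of one of the sums
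\begin{equation}
\label{sums}
\sum_{\omega\in S}\frac{\omega}{s-\omega},\qquad-\sum_{\omega\notin S}\frac{\omega}{s-\omega}.
\end{equation}

Multiply $\mathbf v$ by a constant so that its largest coordinate has norm $1$. By \eqref{wedge}, the nonzero
vector $\overline{\mathbf v}$ has derivative zero. Differentiating \eqref{wedge} another $p-1$ times gives
\[
\bigl\|(B\mathbf v)^{(p-1)}\bigr\|=\frac{\|\mathbf v^{(p)}\|}{\|\varepsilon\|}\le\frac{\|p\|}{\|\varepsilon\|}<1 .
\]
Therefore $\overline B^{\,(p-1)}\overline{\mathbf v}=0$, and some diagonal entry of $\overline B^{\,(p-1)}$ is zero.
Up to a nonzero factor, that entry is the sum of $\overline\omega/(s-\overline\omega)^p$ over $S$ or over its
complement. Since $p$ does not divide $m$, the elements $\overline\omega$ are distinct and nonzero. So one of the
sums in \eqref{sums} is empty.
\end{proof}

\begin{theorem}
\label{pirmain}
For $n\ge3$, the optimal strategy $F_n$ agrees on its support with a member of $\Cl_{n-2}$. For $n\ge4$,
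there is no open interval on which it agrees with a nonconstant member of $\Cl_{n-3}$. In particular, for
$n\ge4$ it has no closed form on any open interval in its support.
\end{theorem}

\begin{proof}
Let $Y$ correspond to $M^*$. With $\Lambda$ as in \eqref{Lambda}, the identity $\langle\Lambda,M^*\rangle=1$ is an
inhomogeneous linear equation of order $m-1=n-2$ for $Y$. Its coefficients are polynomials, and the leading
one is $\Lambda(z,z)=(n/m-z)(n-z^m)$, which has no zero in $[0,1]$. Variation of parameters puts $Y$, and
hence $y$, in $\Cl_{n-2}$ near $[0,1]$. Since $y'>0$ on $[0,1]$, we can invert $y$ on a neighborhood of that
interval. This proves the first statement.

Let $n\ge4$, so that $\dim V_0=n-2\ge2$. By Theorems \ref{hyper} and \ref{allornone}, $G$ acts irreducibly on
$V_0$. Since $G$ is connected, so does the image $\mathfrak{a}$ of $\Lie G$ in $\mathfrak{gl}(V_0)$. We show that
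$\mathfrak{a}\supset\mathfrak{sl}(V_0)$, which is an instance of a theorem of Kostant \cite{Ko}.

The powers of $T_\zeta$ are Zariski dense in a one dimensional torus, so $\mathfrak{a}$ contains a projection
onto the line $\ell=\C e_\zeta$. Let $N\subset V_0$ be its kernel. The adjoint action of this projection splits
$\mathfrak{a}$ into a block diagonal part, a part $\mathfrak{a}_-\subset\Hom(\ell,N)$, and a part
$\mathfrak{a}_+\subset\Hom(N,\ell)$. The subspace $\ell+\mathfrak{a}_-\ell$ is preserved by $\mathfrak{a}$, so
$\mathfrak{a}_-=\Hom(\ell,N)$. The common kernel of $\mathfrak{a}_+$ in $N$ is also preserved, so
$\mathfrak{a}_+=\Hom(N,\ell)$. These two parts generate $\mathfrak{sl}(V_0)$.

By Levi's theorem, $\Lie G$ has a subalgebra $\mathfrak{s}$ that maps isomorphically onto $\mathfrak{sl}(V_0)$.
It is simple, and its dimension is $(n-2)^2-1>(n-3)^2$.

Suppose that $F_n$ agrees on an interval with a nonconstant member of $\Cl_{n-3}$. Inverting near a point
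where the derivative is nonzero, and then integrating, we find that a restriction of $Y$ is in $\Cl_{n-3}$.
By Theorem \ref{test}, $\mathfrak{s}$ annihilates the span of $GM^*$. But $M^*$ is not single-valued, so this
span contains $V_0$ by Theorem \ref{allornone}. This is a contradiction.
\end{proof}

For $n\ge4$ the strategies $F_2,\dots,F_{n-1}$ all lie in $\Cl_{n-3}$ on their supports, so closed form
operations applied to them never produce $F_n$. For $n\ge5$, Bessel and Gauss hypergeometric functions do
not help either.

The refund is responsible for all of this. If the house kept the pot when everyone guessed too high, the
indifference condition would say that $y(z)-m\int_0^z(1-z+w)^{m-1}y(w)\,dw$ is constant. That leads to a
differential equation with constant coefficients for every $n$.

\section{The Closest Wins.}
\label{closest}

In this section $n\ge4$, and $F$ is any optimal strategy for The Closest Wins. We do not assume that $F$ is
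differentiable or symmetric about $1/2$. For $0<t<1$ let $Q(t)=\min\{x:F(x)\ge t\}$. Let $d\ge3$ be the
largest odd integer not exceeding $m$, write $D=d/dt$, and put
\[
P(t)=(1-t)^m-t^m,\qquad
L=P(t)D^d-2\sum_{j=1,3,\dots,d}\frac{m!}{(m-j)!}\,D^{d-j}.
\]

\begin{theorem}
\label{cweq}
Let $Z$ be the $d$-fold integral of $Q$ from $0$. There is a polynomial $R$ of degree at most $m$ such that
$LZ=R$ on $(0,1/2)$ and on $(1/2,1)$. On each of these intervals $Q$ is analytic and is not a polynomial of
degree at most one.
\end{theorem}

\begin{proof}
Suppose that $F$ has an atom at $x$. When $j\ge1$ opponents also guess $x$, the player at $x$ receives the
fraction $1/(j+1)$ of the interval of targets nearest to $x$. Guesses just to the left and just to the right
of $x$ receive, in the limit, one half of that interval on average. Since $j\ge2$ has positive probability,
one of these guesses is better than $x$. At $x=0$ or $x=1$, a guess just inside receives the whole interval.
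So $F$ is continuous. It follows that $W$ is continuous, $Q$ is strictly increasing, and $W(Q(t))=1/n$ for
all $t$.

Each opponent guesses $Q(s)$ with $s$ uniform. The guess $Q(t)$ wins on an interval whose right endpoint is
$1$ with probability $t^m$. Otherwise the right endpoint is $(Q(t)+Q(s))/2$, where $s>t$ has density
$m(1+t-s)^{m-1}$. The left endpoint is similar. The equation $2W(Q(t))=2/n$ thus reads
\begin{equation}
\label{cw}
P(t)Q(t)+2t^m-m\int_0^t(1-t+s)^{m-1}Q(s)\,ds+m\int_t^1(1+t-s)^{m-1}Q(s)\,ds=\frac2n .
\end{equation}
Write the last integral as an integral over $[0,1]$, which is a polynomial in $t$, minus an integral over
$[0,t]$. This gives
\begin{equation}
\label{cwv}
P(t)Q(t)-\int_0^tb(t-s)Q(s)\,ds=R(t),\qquad b(v)=m(1+v)^{m-1}+m(1-v)^{m-1},
\end{equation}
with $\deg R\le m$. The only real zero of $P$ is $1/2$, so $Q$ is continuous elsewhere. Expanding $b$ turns
\eqref{cwv} into $LZ=R$, and so $Q$ is analytic on both intervals.

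Suppose that $Q=\alpha+\beta t$ on one of them, where necessarily $\beta>0$. The reflection of an optimal strategy
is optimal, so we may take the interval to be $(0,1/2)$. Then $\alpha+\beta t$ satisfies \eqref{cwv} for all $t$,
since both sides are polynomials. Let $J(t)=\int_{1/2}^t(Q(s)-\alpha-\beta s)\,ds$. Subtracting and integrating
by parts, we find for $t>1/2$ that
\[
P(t)J'(t)=2mJ(t)+\int_{1/2}^tb'(t-s)J(s)\,ds .
\]
Choose $0<\eta<1/2$ with $\eta\max_{[0,1]}|b'|<2m$, and suppose that $|J|$ has a positive maximum on
$[1/2,1/2+\eta]$. At the maximizing point the right side has the sign of $J$. The left side does not, because
there $P<0$ and $JJ'\ge0$. So $J$ vanishes on this interval, and by analyticity $Q=\alpha+\beta t$ on $(1/2,1)$
as well.

The left side of \eqref{cw} now equals
\[
\frac{2\beta}{n}+t^m\Bigl(2-2\alpha-\beta-\frac{n+1}{n}\beta t\Bigr)
+(1-t)^m\Bigl(2\alpha+\beta-\frac{n+1}{n}\beta(1-t)\Bigr).
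\]
The derivative of the middle term is $t^{m-1}$ times a polynomial of degree exactly one. For the sum to be
constant, $(1-t)^{m-1}$ would have to divide that polynomial. This is impossible for $m\ge3$.
\end{proof}

The polynomial $P$ has degree $d$. Its roots are simple, and they are
\[
t_j=\frac{e^{i\theta_j}}{2\cos\theta_j},\qquad\theta_j=\frac{\pi j}{m},\qquad |j|<\frac m2 .
\]
So $L$ is Fuchsian. Its exponents at $t_j$ are $0,\dots,d-2$ and $d-1+\gamma_j$, where
\begin{equation}
\label{gamma}
\gamma_j=\frac{2m}{P'(t_j)}=-2(-1)^j(2\cos\theta_j)^{m-2}.
\end{equation}
Here we used $1-t_j=e^{-i\theta_j}/(2\cos\theta_j)$ and $\cos((m-1)\theta_j)=(-1)^j\cos\theta_j$. Each $\gamma_j$ is an
algebraic integer, so Theorem \ref{test} applies. Moreover $\gamma_j$ is \emph{totally real}, meaning that all
of its algebraic conjugates are real.

The exponents at infinity are very different. The leading coefficient of $P$ is $-2$ for odd $m$ and $-m$
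for even $m$. So the coefficient of $t^\rho$ in $Lt^\rho$ vanishes exactly when
\begin{equation}
\label{indicial}
\binom{\rho}{d}=
\begin{cases}
-1&\text{if $m$ is odd,}\\
-2&\text{if $m$ is even.}
\end{cases}
\end{equation}
The left side has absolute value less than $1$ on $[0,d-1]$ and is positive for $\rho>d-1$. For $\rho<0$ it has
positive derivative, and its values at $-1$ and $-2$ are $-1$ and $-(d+1)$. Thus \eqref{indicial} has just one
real root $\rho_0$, and this root is simple. We have $\rho_0=-1$ for odd $m$, and $-2<\rho_0<-1$ for even $m$. The
next proof exploits this mismatch between the finite exponents and those at infinity.

\begin{theorem}
\label{noline}
The space $V$ of solutions of $Lh=0$ contains no invariant line.
\end{theorem}

\begin{proof}
Suppose that $h$ spans one. A loop around $t_j$ multiplies $h$ by $1$ or by $e^{2\pi i\gamma_j}$. So $h$ is a
rational function times a product of some of the factors $(t-t_j)^{\gamma_j}$. At infinity it behaves like a
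multiple of $t^\rho$, where $\rho$ is a totally real algebraic integer satisfying \eqref{indicial}. Every
conjugate of $\rho$ is a real root of \eqref{indicial}, and so equals $\rho_0$. Hence $\rho_0$ is an integer. This
settles the case of even $m$.

Let $m=d$ be odd, so that $\rho=-1$. The adjoint of $L$ sends the constant $1$ to $-D^dP-2\,m!=0$. Therefore
$L=DL_1$ for an operator $L_1$ of order $d-1$ with polynomial coefficients, and $L_1$ is a nonzero invariant
functional on $V$. Only one exponent at infinity is an integer, so $1$ is a simple eigenvalue of the
monodromy at infinity. This eigenvalue occurs both on $\C h$ and on $V/\ker L_1$, which forces $L_1h\ne0$.
Since $L_1$ is invariant, every loop fixes $h$, and $h$ is rational.

The function $h(1-t)$ is another rational solution. Because the eigenvalue is simple, it is a multiple of
$h$, and the behavior at infinity gives
\begin{equation}
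\label{odd}
h(1-t)=-h(t).
\end{equation}
As $h$ vanishes at infinity, it has a pole. The pole lies at some $t_j$ for which $d-1+\gamma_j$ is a negative
integer. By \eqref{gamma}, the totally real algebraic integer $2\cos\theta_j$ then has a rational odd power. It
equals all of its conjugates, so it is $1$ or $2$. If it is $1$, then $d-1+\gamma_j\ge d-3\ge0$. So it is $2$, and
the pole lies at $t_0=1/2$ and has order $2^{m-1}-(m-1)$. This order is even, which contradicts \eqref{odd}.
\end{proof}

\begin{theorem}
\label{cwmain}
For $n\ge4$, no optimal strategy for The Closest Wins agrees on an open interval with a nonconstant closed
form function.
\end{theorem}

\begin{proof}
The operator $L$ is triangular on the polynomials of degree at most $m$. It is invertible there because
\eqref{indicial} has no nonnegative root. Let $Z_0$ be the polynomial of degree at most $m$ with $LZ_0=R$. By
Theorem \ref{cweq}, $Z-Z_0$ solves $Lh=0$ on $(0,1/2)$ and on $(1/2,1)$. It is not identically zero on either
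interval, since $Z_0^{(d)}$ has degree at most $m-d\le1$.

If $F$ agreed with a nonconstant member of $\Cl_1$ on an interval, then inversion would give a closed form for
$Q$ near some $t\ne1/2$. Integration would then give one for $Z-Z_0$. By Theorem \ref{test} there would be an
invariant line, contrary to Theorem \ref{noline}.
\end{proof}

For this game we have not determined the least $k$ for which an optimal strategy lies in $\Cl_k$.

\section{Numerical Comparisons.}
\label{num}

The series in \cite{MM} were computed from nonlinear equations, so they provide an independent check on our
linear ones. None of the proofs above depends on this section.

For The Price Is Right with three players, put $\tau=(2+\sqrt3)^{\sqrt3}\approx9.7868$. Theorem \ref{three} gives
\[
F_3^{-1}(t)=\frac{15+\tau}{18}\,t-\frac{3+2\tau}{18}\,t^2+\cdots,
\]
and so $F_3(x)\approx0.72619\,x+0.48027\,x^2+\cdots$. The coefficients in \cite[Theorem 2.3]{MM} are $0.726193$
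and $0.480269$.

For The Closest Wins with four players, differentiating $LZ=R$ four times gives $(PQ)''''=6Q'''+12Q'$. In the
variable $s=2t-1$, the coefficients of an odd power series solution $\sum q_js^j$ satisfy
\[
q_{j+2}=-\frac{(j+4)(j^2+2j+3)}{3(j+1)(j+2)(j+7)}\,q_j .
\]
With $q_1=1$ the solution is
\[
s\;{}_3F_2\!\left(\tfrac52,\,1+\tfrac{i}{\sqrt2},\,1-\tfrac{i}{\sqrt2};\ \tfrac32,\,4;\ -\tfrac{s^2}{3}\right)
=s-\frac{5}{24}s^3+\frac{7}{160}s^5-\cdots .
\]
Its value at $s=1$ is about $0.82742$, and its inverse series is $x+\frac{5}{24}x^3+\frac{83}{960}x^5+\cdots$.
These match the numbers $0.82742$, $0.208333$, and $0.0864583$ in the proof of \cite[Theorem 3.2]{MM}.

\end{document}
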